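\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Eb}{\mathbf{E}}\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}\newcommand{\Kb}{\mathbf{K}}\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}\newcommand{\Nb}{\mathbf{N}}\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}\newcommand{\Ub}{\mathbf{U}}\newcommand{\Vb}{\mathbf{V}}
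\newcommand{\Wb}{\mathbf{W}}\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\wb}{\mathbf{w}}\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\At}{\widetilde{\Ab}}\newcommand{\Bt}{\widetilde{\Bb}}
\newcommand{\Ct}{\widetilde{\Cb}}\newcommand{\Bh}{\widehat{\Bb}}
\newcommand{\nm}[1]{\|#1\|_2}\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\Fw}{\mathcal{F}}\newcommand{\Bw}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{Instance-Optimal Error Bounds for the\\ Sherman-Morrison-Woodbury Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
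Ma, Boutsikas, Ghadiri and Drineas gave upper bounds for the forward and backward errors of the Sherman-Morrison-Woodbury (SMW) formula when its two inverses are inexact. We determine these errors for each individual input. We find necessary and sufficient conditions for the worst-case errors to be finite. We compute the worst-case forward error within a factor of $10$ whenever it is finite, and the worst-case backward error within a factor of $17$ whenever the capacitance error is at most half its critical value. We also find the exact leading constants. The new bounds never exceed the earlier ones and can be smaller by an arbitrary factor. If all relevant norms are at most $\rho$, the best known amplification factor $\rho^{14}$ drops to $\rho^6$, which is optimal. Finally, we determine the order of both errors under Gaussian noise.
\end{abstract}

\section{Introduction}

Let $\Ab\in\R^{n\times n}$ and $\Bb=\Ab+\Ub\Vb^T$ be invertible, with $\Ub,\Vb\in\R^{n\times k}$. The Sherman-Morrison-Woodbury (SMW) formula
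\[
\Bb^{-1}=\Ab^{-1}-\Ab^{-1}\Ub\Cb^{-1}\Vb^T\Ab^{-1},\qquad \Cb=\Ib+\Vb^T\Ab^{-1}\Ub,
\]
reduces the update of a known inverse to the inversion of the $k\times k$ \emph{capacitance matrix} $\Cb$. Hager~\cite{hager} surveys its many uses.

In practice neither inverse on the right is exact. We work in the model of Ma, Boutsikas, Ghadiri and Drineas~\cite{ma}, in which the computed matrix is
\begin{equation}\label{eq:model}
\Bt^{-1}=\At^{-1}-\At^{-1}\Ub\Zb^{-1}\Vb^T\At^{-1},
\end{equation}
where
\begin{align}
\At^{-1}&=\Ab^{-1}+\Eb_1, & \nm{\Eb_1}&\le\epsilon_1,\label{eq:e1}\\
\Zb^{-1}&=(\Ib+\Vb^T\At^{-1}\Ub)^{-1}+\Eb_2, & \nm{\Eb_2}&\le\epsilon_2.\label{eq:e2}
\end{align}
For a fixed input $(\Ab,\Ub,\Vb)$, the best possible bounds in this model are the following suprema over $\Eb_1,\Eb_2$:
\begin{itemize}
\item the worst-case forward error $\Fw=\sup\nm{\Bt^{-1}-\Bb^{-1}}$ (Theorem~\ref{thm:forward});
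\item the worst-case backward error $\Bw=\sup\nm{\Bt-\Bb}$ (Theorem~\ref{thm:backward}).
\end{itemize}
The main theorems of~\cite{ma} bound $\Fw$ and $\Bw$ from above. We give upper and lower bounds that match on every input.

Here are simplified forms of the results; $\asymp$ denotes equality up to absolute constant factors. Put $\Kb=\Ab-\Ab\Bb^{-1}\Ab$. Then $\Fw$ is finite if and only if $\epsilon_1\nm{\Kb}<1$. If $\epsilon_1\nm{\Kb}\le1/2$ and $\epsilon_1\nm{\Ab}\le1$, then
\begin{equation}\label{eq:simplef}
\Fw\asymp\epsilon_1\nm{\Bb^{-1}\Ab}\nm{\Ab\Bb^{-1}}+\epsilon_2\nm{\Ab^{-1}\Ub}\nm{\Vb^T\Ab^{-1}}.
\end{equation}
For sufficiently small $\epsilon_1$ and $\epsilon_2$,
\begin{equation}\label{eq:simpleb}
\Bw\asymp\epsilon_1\nm{\Ab}^2+\epsilon_2\nm{\Ub\Cb}\nm{\Cb\Vb^T}.
\end{equation}
The full theorems are not asymptotic, and the forward estimate stays tight all the way to the point of breakdown.

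Two questions in~\cite[Section 5]{ma} ask for sharper bounds for large updates, and for a weakening or removal of the hypothesis of the forward bound. Our theorems answer both for worst-case errors. The second question was prompted by experiments with Gaussian errors, so we treat these as well (Theorem~\ref{thm:random}). For them, the forward analysis extends past the worst-case threshold by a factor of order $\sqrt{n/k}$.

Section~\ref{sec:background} contains notation, earlier results and our tools. The worst-case bounds are in Section~\ref{sec:bounds} and the Gaussian bounds in Section~\ref{sec:random}. Section~\ref{sec:future} lists what remains open, and the appendices prove the auxiliary statements.

\section{Background}\label{sec:background}

\subsection{Notation}
All matrices are real. We write $\nm{\cdot}$ and $\fn{\cdot}$ for the spectral and Frobenius norms. Throughout, $1\le k\le n$, the matrices $\Ab$ and $\Bb$ (hence $\Cb$) are invertible, and $\Ub,\Vb$ are nonzero but of arbitrary rank. We abbreviate
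\[
\Wb=\Ub\Vb^T,\qquad \lambda=\nm{\Ub}\nm{\Vb},\qquad \Xb=\Ab^{-1}+\Eb_1,\qquad \Ct=\Ib+\Vb^T\Xb\Ub=\Cb+\Vb^T\Eb_1\Ub .
\]
The symbols $\At^{-1}=\Xb$, $\Zb^{-1}$ and $\Bt^{-1}$ are only names, and these matrices are not assumed invertible. We call $\Eb_1$ \emph{admissible} if $\nm{\Eb_1}\le\epsilon_1$ and $\Ct$ is invertible, so that eqn.~\eqref{eq:e2} makes sense. Since $\det\Ct$ is a polynomial in $\Eb_1$ that is nonzero at the origin, the admissible matrices are dense in the ball $\nm{\Eb_1}\le\epsilon_1$. The suprema $\Fw$ and $\Bw$ are over admissible $\Eb_1$ and all $\nm{\Eb_2}\le\epsilon_2$. A singular $\Bt^{-1}$ has backward error $\infty$.

For square matrices with $\Ib+\Jb\Eb$ invertible, define
\[
T_{\Jb}(\Eb)=\Eb(\Ib+\Jb\Eb)^{-1}=(\Ib+\Eb\Jb)^{-1}\Eb .
\]
Using the second form for $\Eb$ and the first for $\Eb'$ gives an identity familiar from Riccati equations:
\begin{equation}\label{eq:diff}
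T_{\Jb}(\Eb)-T_{\Jb}(\Eb')=(\Ib+\Eb\Jb)^{-1}(\Eb-\Eb')(\Ib+\Jb\Eb')^{-1}.
\end{equation}
We also use Woodbury's identity in the form
\begin{equation}\label{eq:wood}
(\Hb^{-1}-\Pb\Eb\Qb)^{-1}=\Hb+\Hb\Pb\,T_{-\Nb}(\Eb)\,\Qb\Hb,\qquad \Nb=\Qb\Hb\Pb,
\end{equation}
where the inverse on the left exists exactly when $\Ib-\Nb\Eb$ is invertible.

\subsection{Prior Work}
Yip~\cite{yip} bounded the condition number of the capacitance matrix. Ghadiri, Peng and Vempala~\cite{gpv} proved a backward error bound for eqn.~\eqref{eq:model} in their study of bit complexity. The work closest to ours is~\cite{ma}. Its Theorem 2 says that if $\nm{\Cb^{-1}}\le\alpha$ and $\epsilon_1\lambda\alpha<1/2$, then
\begin{equation}\label{eq:oldf}
\Fw\le\epsilon_1+\epsilon_1\lambda\alpha\,(2\nm{\Ab^{-1}}+\epsilon_1)+\lambda(\nm{\Ab^{-1}}+\epsilon_1)^2(\epsilon_2+2\epsilon_1\lambda\alpha^2).
\end{equation}
Now let $\nm{\Cb}\le\beta$ and $\beta'=\beta+\lambda\epsilon_1$. Theorem 6 of~\cite{ma} assumes $\epsilon_1\nm{\Ab}<1/2$, $\epsilon_2\beta'<1/2$, $\epsilon_2\beta'^2<1/4$ and two invertibility conditions, and concludes that
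\begin{equation}\label{eq:oldb}
\nm{\Bt-\Bb}\le2\epsilon_1\nm{\Ab}^2+4\lambda\epsilon_2\beta'^2.
\end{equation}
The tightness of these two bounds is examined there by experiment.

More recently, Hashemi and Nakatsukasa~\cite{hn1,hn2} analyzed rounding errors in the solution of one linear system by the rank-one formula, and proposed more stable variants. Their results concern a different problem and do not estimate $\Fw$ or $\Bw$. To our knowledge, eqns.~\eqref{eq:oldf} and~\eqref{eq:oldb} are the best earlier bounds in the present model.

\subsection{The optimal exponent in the bound of~\cite{gpv}}
Lemma 1.7 in the arXiv version of~\cite{gpv} treats $\Bb=\Ab+\Ub\Mb\Vb^T$ with $\Mb$ invertible, and measures the first error by $\fn{\At-\Ab}\le\delta$. Suppose that $\Ab^{\pm1}$, $\Bb^{\pm1}$, $\Mb^{\pm1}$, $\Ub$ and $\Vb$ have Frobenius norm at most $\rho$, where $\rho>n+k$. The backward error bound given there is $\delta+512\rho^{26}\epsilon_2$. For the two-norm and $\Mb=\Ib$, it was lowered in~\cite{ma} to $\delta+512\rho^{14}\epsilon_2$, for $\epsilon_2\le1/(512\rho^7)$. The correct exponents are $6$ and $5$.

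\begin{proposition}\label{prop:rho}
Let $\|\cdot\|$ be either the spectral or the Frobenius norm. Let $\Bb=\Ab+\Ub\Mb\Vb^T$ and $\rho\ge1$, and assume $\nm{\Ub},\nm{\Vb},\nm{\Bb}\le\rho$ and $\nm{\At^{-1}}\le2\rho$. If
\[
\|\At-\Ab\|\le\delta\le1\quad\text{and}\quad\|\Zb^{-1}-(\Mb^{-1}+\Vb^T\At^{-1}\Ub)^{-1}\|\le\epsilon_2\le\frac1{16\rho^5},
\]
then the matrix in eqn.~\eqref{eq:model} is invertible and $\|\Bt-\Bb\|\le\delta+32\rho^6\epsilon_2$. Neither exponent can be lowered, even if $\delta=0$, $\Mb=\Ib$ and all the norm assumptions of~\cite{gpv} hold.
\end{proposition}

The condition on $\At^{-1}$ is automatic if $\nm{\Ab^{-1}}\le\rho$ and $\delta\le1/(2\rho)$; the proof in~\cite[Appendix A]{ma} uses $\nm{\At^{-1}}\le\rho$. Appendix~\ref{app:rho} proves the proposition.

\subsection{Three lemmas}
The proofs are in Appendix~\ref{app:lemmas}. The first lemma rests on the classical fact that linear fractional maps send matrix balls to matrix balls; see Kre\u{\i}n and Shmul'yan~\cite{krein}.

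\begin{lemma}\label{lem:ball}
Let $\theta=\epsilon\nm{\Jb}<1$ and
\[
r=\epsilon\,\nm{\Pb(\Ib-\epsilon^2\Jb^T\Jb)^{-1/2}}\,\nm{(\Ib-\epsilon^2\Jb\Jb^T)^{-1/2}\Qb}.
\]
\begin{enumerate}
\item[(a)] If $\nm{\Eb}\le\epsilon$, then $\nm{\Pb T_{\Jb}(\Eb)\Qb}\le(1+\theta)r\le\epsilon\nm{\Pb}\nm{\Qb}/(1-\theta)$.
\item[(b)] For every $\Mb$, $\max_{\nm{\Eb}\le\epsilon}\nm{\Mb+\Pb T_{\Jb}(\Eb)\Qb}\ge r\ge\epsilon\nm{\Pb}\nm{\Qb}$.
\item[(c)] Some $\Eb$ of norm $\epsilon$ has $\nm{T_{\Jb}(\Eb)}=\epsilon/(1-\theta)$ and $\nm{\Jb T_{\Jb}(\Eb)\Jb}=\epsilon\nm{\Jb}^2/(1-\theta)$.
\end{enumerate}
\end{lemma}

The error $\Eb_1$ occurs on both sides of $\Eb_2$ in eqn.~\eqref{eq:model}. The second lemma shows that a single choice of $\Eb_1$ makes both sides large.

\begin{lemma}\label{lem:product}
For all matrices of compatible sizes,
\[
\max_{\nm{\Eb}\le\epsilon}\ \prod_{i=1}^2\nm{\Mb_i+\Pb_i\Eb\Qb_i}\ \ge\ \frac18\prod_{i=1}^2\big(\nm{\Mb_i}+\epsilon\nm{\Pb_i}\nm{\Qb_i}\big).
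\]
\end{lemma}

The third lemma gives the leading constants. It is a real version of a special case of Doyle's theorem~\cite{doyle} that diagonal scaling computes the structured singular value for at most three blocks.

\begin{lemma}\label{lem:scaling}
For $\epsilon_1,\epsilon_2>0$ and nonzero $\Pb_i,\Qb_i$, the maximum of $\nm{\Pb_1\Eb_1\Qb_1+\Pb_2\Eb_2\Qb_2}$ over $\nm{\Eb_i}\le\epsilon_i$ equals
\[
\Lambda(\Pb_1,\Qb_1;\Pb_2,\Qb_2):=\min_{t>0}\ \nm{\epsilon_1\Pb_1\Pb_1^T+t\epsilon_2\Pb_2\Pb_2^T}^{1/2}\,\nm{\epsilon_1\Qb_1^T\Qb_1+t^{-1}\epsilon_2\Qb_2^T\Qb_2}^{1/2}.
\]
In particular, $\Lambda\ge\epsilon_i\nm{\Pb_i}\nm{\Qb_i}$ for $i=1,2$.
\end{lemma}

\section{Our Bounds}\label{sec:bounds}

\subsection{Forward Error Bound}

\subsubsection{Assumptions}
Any $\epsilon_1,\epsilon_2\ge0$ are allowed. Define
\[
\Kb=\Ub\Cb^{-1}\Vb^T,\qquad \Lb=\Bb^{-1}\Ab,\qquad \Rb=\Ab\Bb^{-1},\qquad \theta=\epsilon_1\nm{\Kb}.
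\]
The SMW formula reads $\Bb^{-1}=\Ab^{-1}-\Ab^{-1}\Kb\Ab^{-1}$, so
\begin{equation}\label{eq:KLR}
\Kb=\Ab-\Ab\Bb^{-1}\Ab=\Wb\Lb,\qquad \Lb=\Ib-\Ab^{-1}\Kb,\qquad \Rb=\Ib-\Kb\Ab^{-1}.
\end{equation}
None of these matrices depends on how the update is factored.

\subsubsection{The bound}
\begin{theorem}\label{thm:forward}
The worst-case forward error $\Fw$ is finite if and only if $\theta<1$. In that case let
\begin{align*}
f_1&=\epsilon_1\,\nm{\Lb(\Ib-\epsilon_1^2\Kb^T\Kb)^{-1/2}}\,\nm{(\Ib-\epsilon_1^2\Kb\Kb^T)^{-1/2}\Rb},\\
f_2&=\epsilon_2\,\big(\nm{\Ab^{-1}\Ub}+\epsilon_1\nm{\Ub}\big)\big(\nm{\Vb^T\Ab^{-1}}+\epsilon_1\nm{\Vb}\big).
\end{align*}
Then
\begin{equation}\label{eq:forward}
\max\{f_1,\ f_2/8\}\ \le\ \Fw\ \le\ (1+\theta)f_1+f_2 .
\end{equation}
In particular, the upper bound is at most $10\,\Fw$.
\end{theorem}

Lemma~\ref{lem:ball} gives the convenient estimates
\begin{equation}\label{eq:f1}
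\epsilon_1\nm{\Lb}\nm{\Rb}\le f_1\le(1+\theta)f_1\le\frac{\epsilon_1\nm{\Lb}\nm{\Rb}}{1-\theta}.
\end{equation}
Eqn.~\eqref{eq:simplef} follows, because $\nm{\Ub}\le\nm{\Ab}\nm{\Ab^{-1}\Ub}$ and $\nm{\Vb}\le\nm{\Ab}\nm{\Vb^T\Ab^{-1}}$.

\begin{corollary}\label{cor:compf}
Under the hypotheses of eqn.~\eqref{eq:oldf}, we have $\theta<1/2$, and the upper bound in eqn.~\eqref{eq:forward} is at most the one in eqn.~\eqref{eq:oldf}.
\end{corollary}
\begin{proof}
Put $\tau=\epsilon_1\lambda\alpha<1/2$ and $s=\lambda\alpha\nm{\Ab^{-1}}$. Since $\nm{\Kb}\le\lambda\alpha$, we have $\theta\le\tau$, and eqn.~\eqref{eq:KLR} gives $\nm{\Lb},\nm{\Rb}\le1+s$. By eqn.~\eqref{eq:f1},
\[
(1+\theta)f_1\le\epsilon_1\frac{(1+s)^2}{1-\tau}=\epsilon_1\Big(1+2s+\tau+\frac{(s+\tau)^2}{1-\tau}\Big)\le\epsilon_1\big(1+2s+\tau+2(s+\tau)^2\big).
\]
The last expression is the part of eqn.~\eqref{eq:oldf} without $\epsilon_2$. The remaining part, $\lambda\epsilon_2(\nm{\Ab^{-1}}+\epsilon_1)^2$, is at least $f_2$.
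\end{proof}

\begin{remark}
The gain is unbounded, both in the estimate and in its range. Let $s\ge1$.
\begin{itemize}
\item Take $\Ab=\diag(1/s,1)$ and $\Ub=\Vb=(0,1)^T$. The bound of eqn.~\eqref{eq:oldf} is at least $s^2(\epsilon_1/2+\epsilon_2)$. Ours is at most $\epsilon_1/(1-\epsilon_1/2)+\epsilon_2(1+\epsilon_1)^2$ for every $s$.
\item Take $\Ab=\Ib$, $\Ub=\Vb=\diag(s,1)$ and $\epsilon_2=0$. Eqn.~\eqref{eq:oldf} requires $\epsilon_1<s^{-2}$ and gives at least $s^4\epsilon_1/2$. Our bound holds for all $\epsilon_1<1$ and is at most $\epsilon_1/(4-4\epsilon_1)$.
\end{itemize}
\end{remark}

For positive semidefinite updates, the term $f_1$ is bounded however large the update is.

\begin{corollary}
If $\Ab$ is symmetric positive definite, $\Vb=\Ub$ and $\epsilon_1\nm{\Ab}<1$, then
\[
\Fw\le\frac{\kappa(\Ab)\,\epsilon_1}{1-\epsilon_1\nm{\Ab}}+f_2,\qquad\text{where }\kappa(\Ab)=\nm{\Ab}\nm{\Ab^{-1}}.
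\]
\end{corollary}
\begin{proof}
The definition of $\Kb$ and eqn.~\eqref{eq:KLR} give $\mathbf 0\preceq\Kb\preceq\Ab$. Also $\Rb^T=\Lb=\Ab^{-1/2}(\Ab^{1/2}\Bb^{-1}\Ab^{1/2})\Ab^{1/2}$, and the middle factor has norm at most one because $\Bb\succeq\Ab$. Apply eqn.~\eqref{eq:f1}.
\end{proof}

As $\epsilon_1\to0$, the factor $10$ can be removed, uniformly in $\epsilon_2$.

\begin{corollary}\label{cor:exactf}
Let $\epsilon_1,\epsilon_2>0$, $\theta<1$, $\eta=\epsilon_1\nm{\Ab}$ and $\Lambda_f=\Lambda(\Lb,\Rb;\Ab^{-1}\Ub,\Vb^T\Ab^{-1})$. Then
\[
\Big|\frac{\Fw}{\Lambda_f}-1\Big|\le\frac{\theta}{1-\theta}+2\eta+\eta^2 .
\]
\end{corollary}
\begin{proof}
Compare eqn.~\eqref{eq:ferr} below with $\Lb\Eb_1\Rb-\Ab^{-1}\Ub\Eb_2\Vb^T\Ab^{-1}$, whose largest norm is $\Lambda_f$ by Lemma~\ref{lem:scaling}. The first terms differ by at most $\epsilon_1\nm{\Lb}\nm{\Rb}\,\theta/(1-\theta)$. Since $\Xb=(\Ib+\Eb_1\Ab)\Ab^{-1}=\Ab^{-1}(\Ib+\Ab\Eb_1)$, the second terms differ by at most $(2\eta+\eta^2)\epsilon_2\nm{\Ab^{-1}\Ub}\nm{\Vb^T\Ab^{-1}}$. The last statement of Lemma~\ref{lem:scaling} finishes the proof.
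\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:forward}}
We first write the error exactly. By Sylvester's determinant identity,
\[
\det(\Ib+\Xb\Wb)=\det\Ct=\det\Cb\cdot\det(\Ib+\Kb\Eb_1).
\]
In particular, if $\theta<1$ then every $\Eb_1$ in the ball is admissible. For admissible $\Eb_1$, Woodbury's identity for $\Ib+(\Xb\Ub)\Vb^T$ gives
\[
\Xb-\Xb\Ub\Ct^{-1}\Vb^T\Xb=(\Ib+\Xb\Wb)^{-1}\Xb=T_{\Wb}(\Xb).
\]
Likewise $\Bb^{-1}=T_{\Wb}(\Ab^{-1})$. We have $\Ib+\Wb\Ab^{-1}=\Rb^{-1}$ and, by eqn.~\eqref{eq:KLR},
\[
\Ib+\Xb\Wb=\Lb^{-1}+\Eb_1\Wb=(\Ib+\Eb_1\Kb)\Lb^{-1}.
\]
Hence eqn.~\eqref{eq:diff} yields $T_{\Wb}(\Xb)-T_{\Wb}(\Ab^{-1})=\Lb(\Ib+\Eb_1\Kb)^{-1}\Eb_1\Rb$, and
\begin{equation}\label{eq:ferr}
\Bt^{-1}-\Bb^{-1}=\Lb\,T_{\Kb}(\Eb_1)\,\Rb-\Xb\Ub\Eb_2\Vb^T\Xb .
\end{equation}

\emph{Upper bound.} Let $\theta<1$. The first term has norm at most $(1+\theta)f_1$ by Lemma~\ref{lem:ball}(a). The second has norm at most $f_2$.

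\emph{Lower bound.} Taking $\Eb_2=\mathbf 0$ and using Lemma~\ref{lem:ball}(b) gives $\Fw\ge f_1$. Next fix $\Eb_1$ and maximize over $\Eb_2$. Lemma~\ref{lem:ball}(b) with $\Jb=\mathbf 0$ gives
\[
\Fw\ge\epsilon_2\,\nm{\Ab^{-1}\Ub+\Eb_1\Ub}\,\nm{\Vb^T\Ab^{-1}+\Vb^T\Eb_1}.
\]
By Lemma~\ref{lem:product}, some $\Eb_1$ makes the right side at least $f_2/8$.

\emph{Breakdown.} Let $\theta\ge1$. Apply Lemma~\ref{lem:ball}(c) with $\Jb=\Kb$ and $\epsilon\uparrow1/\nm{\Kb}$. It provides admissible matrices $\Eb_1$ with $\nm{T_{\Kb}(\Eb_1)}\to\infty$. Since $\Lb$ and $\Rb$ are invertible, eqn.~\eqref{eq:ferr} with $\Eb_2=\mathbf 0$ shows that $\Fw=\infty$.\qed

\subsection{Backward Error Bound}

\subsubsection{Assumptions}
Again $\epsilon_1,\epsilon_2\ge0$ are arbitrary. The critical value of $\epsilon_2$ is the reciprocal of
\[
\mu=\max_{\nm{\Eb_1}\le\epsilon_1}\nm{\Ct^2-\Ct}.
\]
To estimate $\mu$ from the data, let $\xb\in\R^k$ be a unit vector with $\nm{\Vb\xb}=\nm{\Vb}$, put $c=\xb^T\Cb\xb$, and define
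\[
\widehat\mu=\nm{\Cb^2-\Cb}+\epsilon_1\nm{(\Cb-c\Ib)\Vb^T}\nm{\Ub}+\epsilon_1\nm{\Vb}\nm{\Ub(\Cb+(c-1)\Ib)}+\epsilon_1^2\lambda\nm{\Wb}.
\]

\subsubsection{The bound}
\begin{theorem}\label{thm:backward}
The worst-case backward error $\Bw$ is finite if and only if $\epsilon_1\nm{\Ab}<1$ and $\epsilon_2\mu<1$. In that case let
\[
b_1=\frac{\epsilon_1\nm{\Ab}^2}{1-\epsilon_1\nm{\Ab}},\qquad
b_2=\epsilon_2\big(\nm{\Ub\Cb}+\epsilon_1\nm{\Wb}\nm{\Ub}\big)\big(\nm{\Cb\Vb^T}+\epsilon_1\nm{\Wb}\nm{\Vb}\big).
\]
Then
\begin{equation}\label{eq:backward}
\max\{b_1,\ b_2/8\}\ \le\ \Bw\ \le\ b_1+\frac{b_2}{1-\epsilon_2\mu}.
\end{equation}
In particular, the upper bound is at most $17\,\Bw$ if $\epsilon_2\mu\le1/2$. Moreover, $\widehat\mu/12\le\mu\le\widehat\mu$ for every $\epsilon_1$.
\end{theorem}

\begin{corollary}\label{cor:compb}
Under the three inequalities assumed for eqn.~\eqref{eq:oldb}, $\Bw$ is finite and the upper bound in eqn.~\eqref{eq:backward} is at most the one in eqn.~\eqref{eq:oldb}.
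\end{corollary}
\begin{proof}
Since $\nm{\Ct}\le\beta'$, we have $\epsilon_2\mu\le\epsilon_2(\beta'^2+\beta')<3/4$. Also $b_1\le2\epsilon_1\nm{\Ab}^2$, and $\nm{\Wb}\le\lambda$ gives $b_2\le\lambda\epsilon_2\beta'^2$.
\end{proof}

This gain is also unbounded. Take $\Ab=\diag(s^2,1/s)$, $\Ub=\Vb=\diag(s,1)$ and $\epsilon_1=0$, with $s\ge1$. Then $\Cb=\diag(2,1+s)$. Whenever eqn.~\eqref{eq:oldb} applies, its right side is at least $4s^4\epsilon_2$, while our bound is at most $4b_2=16s^2\epsilon_2$.

\begin{corollary}\label{cor:exactb}
For a fixed input, $\Bw/\Lambda(\Ab,\Ab;\Ub\Cb,\Cb\Vb^T)\to1$ as $\epsilon_1,\epsilon_2\downarrow0$ at arbitrary relative rates.
\end{corollary}
\begin{proof}
By eqn.~\eqref{eq:berr} below, $\Bt-\Bb=-\Ab\Eb_1\Ab+\Ub\Cb\Eb_2\Cb\Vb^T+O((\epsilon_1+\epsilon_2)^2)$, uniformly over both balls. By Lemma~\ref{lem:scaling}, the largest norm of the linear part is $\Lambda$, and $\Lambda$ is at least a fixed multiple of $\epsilon_1+\epsilon_2$.
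\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:backward}}
Let $\Eb_1$ be admissible with $\nm{\Eb_1}\nm{\Ab}<1$. Then $\Xb$ is invertible, and $\Xb^{-1}=\Ab-\Ab T_{\Ab}(\Eb_1)\Ab$ by eqn.~\eqref{eq:wood}. As in~\cite{ma}, we split the error at $\Bh=\Xb^{-1}+\Wb$. The SMW formula gives $\Bt^{-1}=\Bh^{-1}-(\Xb\Ub)\Eb_2(\Vb^T\Xb)$. Direct multiplication shows that
\[
\Bh\Xb\Ub=\Ub\Ct,\qquad \Vb^T\Xb\Bh=\Ct\Vb^T,\qquad \Nb:=\Vb^T\Xb\Bh\Xb\Ub=\Ct^2-\Ct .
\]
By eqn.~\eqref{eq:wood}, $\Bt^{-1}$ is invertible exactly when $\Ib-\Nb\Eb_2$ is, and then
\begin{equation}\label{eq:berr}
\Bt-\Bb=\underbrace{-\Ab\,T_{\Ab}(\Eb_1)\,\Ab}_{\Sm_1}+\underbrace{\Ub\Ct\,T_{-\Nb}(\Eb_2)\,\Ct\Vb^T}_{\Sm_2}.
\end{equation}
We also record that
\begin{equation}\label{eq:affine}
\Ub\Ct=\Ub\Cb+\Wb\Eb_1\Ub,\qquad \Ct\Vb^T=\Cb\Vb^T+\Vb^T\Eb_1\Wb .
\end{equation}

\emph{Upper and lower bounds.} Let $\epsilon_1\nm{\Ab}<1$ and $\epsilon_2\mu<1$. Since $\nm{\Nb}\le\mu$, Lemma~\ref{lem:ball}(a) and eqn.~\eqref{eq:affine} give $\nm{\Sm_1}\le b_1$ and $\nm{\Sm_2}\le b_2/(1-\epsilon_2\mu)$.

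With $\Eb_2=\mathbf 0$, Lemma~\ref{lem:ball}(c) and the density of admissible matrices give $\Bw\ge b_1$. For each admissible $\Eb_1$, Lemma~\ref{lem:ball}(b) with $\Mb=\Sm_1$ gives $\Bw\ge\epsilon_2\nm{\Ub\Ct}\nm{\Ct\Vb^T}$. By density this holds on the whole ball. Lemma~\ref{lem:product} and eqn.~\eqref{eq:affine} now give $\Bw\ge b_2/8$.

\emph{Breakdown.} If $\epsilon_1\nm{\Ab}\ge1$, use the bound $\Bw\ge b_1$ for the smaller tolerances $(\epsilon,0)$ and let $\epsilon\uparrow1/\nm{\Ab}$. This gives $\Bw=\infty$.

Now let $\epsilon_1\nm{\Ab}<1$ and $\epsilon_2\mu\ge1$. Suppose some admissible $\Eb_1$ has $\epsilon_2\nm{\Nb}\ge1$. Take unit vectors with $\Nb\vb=\nm{\Nb}\ub$ and set $\Eb_2=\vb\ub^T/\nm{\Nb}$. Then $\Ib-\Nb\Eb_2$ is singular, and so is $\Bt^{-1}$. If there is no such $\Eb_1$, density gives admissible matrices along which $\epsilon_2\nm{\Nb}$ tends to $1$ from below. For these, Lemma~\ref{lem:ball}(c) provides $\Eb_2$ with
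\[
\nm{\Vb^T\Xb\,\Sm_2\,\Xb\Ub}=\nm{\Nb\,T_{-\Nb}(\Eb_2)\,\Nb}=\frac{\epsilon_2\nm{\Nb}^2}{1-\epsilon_2\nm{\Nb}}\to\infty .
\]
Since $\Xb$ and $\Sm_1$ stay bounded, again $\Bw=\infty$.

\emph{The estimate for $\mu$.} Write $\Ct^2-\Ct=\Nb_0+\Nb_1+\Nb_2$, where $\Nb_0=\Cb^2-\Cb$ and
\[
\Nb_1=(\Cb-c\Ib)\Vb^T\Eb_1\Ub+\Vb^T\Eb_1\Ub(\Cb+(c-1)\Ib),\qquad \Nb_2=\Vb^T\Eb_1\Wb\Eb_1\Ub .
\]
The triangle inequality gives $\mu\le\widehat\mu$. Evaluating at $\mathbf 0$ and $\pm\Eb_1$ shows that $\nm{\Nb_0}\le\mu$, $\nm{\Nb_1}\le\mu$ and $\nm{\Nb_2}\le2\mu$ on the whole ball.

Write $\Vb\xb=\nm{\Vb}\ab$, so that $\Vb^T\ab=\nm{\Vb}\xb$. Take $\Eb_1=\epsilon_1\ab\zb^T$ with $\zb$ a unit vector. Since $\xb^T(\Cb-c\Ib)\xb=0$,
\[
\xb^T\Nb_1=\epsilon_1\nm{\Vb}\,\zb^T\Ub(\Cb+(c-1)\Ib).
\]
Maximizing over $\zb$ shows that the third term of $\widehat\mu$ is at most $\mu$. The first summand of $\Nb_1$ therefore has norm at most $2\mu$ for every $\Eb_1$ in the ball. So the second term of $\widehat\mu$ is at most $2\mu$.

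For the last term, take unit vectors with $\Ub\yb=\nm{\Ub}\bb$, and let $\Eb_1=\epsilon_1\wb\zb^T$ with $\wb,\zb$ unit vectors. Then
\[
\xb^T\Nb_2\yb=\epsilon_1^2\lambda\,(\ab^T\wb)(\zb^T\Wb\wb)(\zb^T\bb).
\]
For any vectors $\ub,\vb$, a unit vector $\wb$ bisecting the smaller angle between their lines has $|\ub^T\wb||\vb^T\wb|\ge\nm{\ub}\nm{\vb}/2$. Applying this to $\bb$ and a top left singular vector of $\Wb$, we find $\zb$ with $|\zb^T\bb|\nm{\Wb^T\zb}\ge\nm{\Wb}/2$. Applying it to $\ab$ and $\Wb^T\zb$, we then find $\wb$ with $|\xb^T\Nb_2\yb|\ge\epsilon_1^2\lambda\nm{\Wb}/4$. Hence the last term is at most $8\mu$, and $\widehat\mu\le(1+2+1+8)\mu$.\qed

\section{Gaussian Errors}\label{sec:random}

The experiments of~\cite{ma} use Gaussian errors rescaled to prescribed norms. We analyze the closely related model in which the variances are prescribed.

\subsection{Assumptions}
Let $\Eb_1=\sigma_1\Gb_1$ and $\Eb_2=\sigma_2\Gb_2$, where $\Gb_1\in\R^{n\times n}$ and $\Gb_2\in\R^{k\times k}$ are independent standard Gaussian matrices. Set $\epsilon_1=5\sigma_1\sqrt n$ and $\epsilon_2=5\sigma_2\sqrt k$, so that $\Ex\nm{\Eb_i}\asymp\epsilon_i$, and define $\mu$ with this $\epsilon_1$. The matrix $\Ct$ is almost surely invertible. For fixed or random matrices, put
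\[
g(\Pb,\Qb)=\Ex\nm{\Pb}\,\Ex\fn{\Qb}+\Ex\fn{\Pb}\,\Ex\nm{\Qb}.
\]

A Gaussian draw can bring $\Ct$ arbitrarily close to singular, so we exclude rare draws. Fix a singular value decomposition $\Kb=\Ob_1\diag(\Sig,\mathbf 0)\Ob_2^T$ with $\Sig$ of size $k\times k$. Let $\Omega_f$ be the event that the leading $k\times k$ block of $\Ob_2^T\Gb_1\Ob_1$ has norm at most $5\sqrt k$. Let $\Omega_b$ be the event that $\nm{\Eb_i}\le\epsilon_i$ for $i=1,2$. By facts (G1) and (G2) below, each event has probability at least $1-2e^{-9k/2}>0.97$.

\subsection{The bounds}
\begin{theorem}\label{thm:random}
If $\epsilon_1\nm{\Kb}\le\frac1{50}\sqrt{n/k}$, then
\begin{equation}\label{eq:randf}
\Ex\big[\nm{\Bt^{-1}-\Bb^{-1}}\,\big|\,\Omega_f\big]\asymp\sigma_1\,g(\Lb,\Rb)+\sigma_1^2\nm{\Kb}\fn{\Lb}\fn{\Rb}+\sigma_2\,g(\Xb\Ub,\Vb^T\Xb).
\end{equation}
If $\epsilon_1\nm{\Ab}\le\frac1{50}$ and $\epsilon_2\mu\le\frac1{50}$, then
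\begin{equation}\label{eq:randb}
\Ex\big[\nm{\Bt-\Bb}\,\big|\,\Omega_b\big]\asymp\sigma_1\nm{\Ab}\fn{\Ab}+\sigma_2\,g(\Ub\Ct,\Ct\Vb^T).
\end{equation}
\end{theorem}

The right sides are explicit. Each random argument of $g$ has the form $\Mb+\Pb\Gb_1\Qb$ with $\Mb,\Pb,\Qb$ fixed, and Lemma~\ref{lem:moments} below evaluates its expected norms.

Compared with eqns.~\eqref{eq:simplef} and~\eqref{eq:simpleb}, one spectral norm in each product is replaced by a root-mean-square singular value. This is one reason why an optimal worst-case bound can look pessimistic in random experiments. In addition, for large $n/k$, eqn.~\eqref{eq:randf} holds far beyond the value of $\epsilon_1$ at which $\Fw$ becomes infinite. This agrees qualitatively with the observations in~\cite{ma}, although our constants are too crude to show the effect at the dimensions used there.

\subsection{Proof of Theorem~\ref{thm:random}}
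Let $\Gb,\Gb'$ be independent standard Gaussian matrices and let $\Pb,\Qb,\Mb$ be fixed. We use four standard facts.
\begin{enumerate}
\item[(G1)] $\Ex\fn{\Pb\Gb\Qb}^2=\fn{\Pb}^2\fn{\Qb}^2$ and $\frac13g(\Pb,\Qb)\le\Ex\nm{\Pb\Gb\Qb}\le g(\Pb,\Qb)$. The upper bound is the Chevet-Gordon inequality~\cite[Proposition 10.1]{hmt}. For the lower bound, testing on a top singular vector of $\Qb$ gives $\Ex\nm{\Pb\Gb\Qb}\ge\sqrt{2/\pi}\,\fn{\Pb}\nm{\Qb}$, and the same holds with the roles exchanged.
\item[(G2)] A real function of $\Gb$ that is $\ell$-Lipschitz in the Frobenius norm has variance at most $\ell^2$, and exceeds its mean by $t\ell$ with probability at most $e^{-t^2/2}$~\cite{blm}. In particular, $\Ex\nm{\Pb\Gb\Qb}^2\le\frac54g(\Pb,\Qb)^2$.
\item[(G3)] (Maurey-Pisier~\cite[Theorem 2.2]{pisier}.) For a Lipschitz matrix-valued map $h$ with derivative $Dh$, and a seminorm $\nu$, we have $\Ex\,\nu(h(\Gb)-\Ex h(\Gb))\le\frac\pi2\,\Ex\,\nu(Dh(\Gb)[\Gb'])$.
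\item[(G4)] (Anderson~\cite{anderson}.) For any norm, $\Pr(\|\Mb+\Pb\Gb\Qb\|\le t)\le\Pr(\|\Pb\Gb\Qb\|\le t)$.
\end{enumerate}
Appendix~\ref{app:gauss} derives the next two lemmas from these facts.

\begin{lemma}\label{lem:gauss}
Let $\Gb$ and $\Jb$ be $m\times m$, let $5\sigma\sqrt m\nm{\Jb}\le1/50$, and let $\Omega=\{\nm{\Gb}\le5\sqrt m\}$. Then
\[
\Ex\big[\nm{\Pb T_{\Jb}(\sigma\Gb)\Qb}1_\Omega\big]\le3\sigma g(\Pb,\Qb),\qquad
\Ex\big[\nm{\Mb+\Pb T_{\Jb}(\sigma\Gb)\Qb}1_\Omega\big]\ge\tfrac1{10}\sigma g(\Pb,\Qb).
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
We have
\[
\Ex\nm{\Mb+\Pb\Gb\Qb}\asymp\nm{\Mb}+g(\Pb,\Qb),\qquad \Ex\fn{\Mb+\Pb\Gb\Qb}\asymp\fn{\Mb}+\fn{\Pb}\fn{\Qb}.
\]
Let $\xi_1,\xi_2$ be two random norms of these kinds, with the same $\Gb$ and possibly different $\Mb,\Pb,\Qb$. If $\Pr(\Omega)\ge0.9$, then $\Ex[\xi_1\xi_21_\Omega]\asymp\Ex\xi_1\,\Ex\xi_2$.
\end{lemma}

\emph{Forward error.} All expectations in this part are conditional on $\Omega_f$. Changing the sign of $\Gb_2$ shows that the expected norm of eqn.~\eqref{eq:ferr} is within a factor of two of the sum of the expected norms of its terms. By (G1) for $\Gb_2$, followed by Lemma~\ref{lem:moments}, the second term contributes $\asymp\sigma_2g(\Xb\Ub,\Vb^T\Xb)$.

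For the first term, partition after the first $k$ indices:
\[
\Ob_2^T\Eb_1\Ob_1=\begin{pmatrix}\Eb_{11}&\Eb_{12}\\ \Eb_{21}&\Eb_{22}\end{pmatrix},\qquad
\Lb\Ob_2=\begin{pmatrix}\Lb_1&\Lb_2\end{pmatrix},\qquad
\Ob_1^T\Rb=\begin{pmatrix}\Rb_1\\ \Rb_2\end{pmatrix}.
\]
The four blocks $\Eb_{ij}$ are independent. The event $\Omega_f$ involves only $\Eb_{11}$, and on it $\nm{\Eb_{11}}\nm{\Sig}\le1/50$. With $\Hb=\Sig(\Ib+\Eb_{11}\Sig)^{-1}$, block inversion gives
\begin{align*}
\Lb T_{\Kb}(\Eb_1)\Rb={}&\Lb_1T_{\Sig}(\Eb_{11})\Rb_1+\Lb_1(\Ib+\Eb_{11}\Sig)^{-1}\Eb_{12}\Rb_2+\Lb_2\Eb_{21}(\Ib+\Sig\Eb_{11})^{-1}\Rb_1\\
&+\Lb_2\Eb_{22}\Rb_2-\Lb_2\Eb_{21}\Hb\Eb_{12}\Rb_2 .
\end{align*}
Multiply $\Eb_{12},\Eb_{21},\Eb_{22}$ by signs $s_1,s_2,s_3$. This preserves the conditional law, and multiplies the five terms by $1,s_1,s_2,s_3,s_1s_2$. Each term is thus a signed average of eight matrices distributed as the sum. So the expected norm of the sum is within a factor of five of the sum of the expected norms.

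Apply Lemma~\ref{lem:gauss} to the first term, and (G1) with $\Eb_{11}$ fixed to the next three. Together they contribute
\[
\asymp\sigma_1\sum_{i,j}g(\Lb_i,\Rb_j)\asymp\sigma_1g(\Lb,\Rb).
\]
On $\Omega_f$ we have $\nm{\Hb}\asymp\nm{\Kb}$ and $\sigma_1\fn{\Hb}\le2\sigma_1\sqrt k\nm{\Kb}\le1$. Put $q=\sigma_1^2\nm{\Kb}\fn{\Lb_2}\fn{\Rb_2}$, and apply (G1) to the fifth term, first for $\Eb_{12}$ and then for $\Eb_{21}$. Its expected norm is at least a constant times $q$, and at most a constant times $q+\sigma_1g(\Lb,\Rb)$. Finally, $\fn{\Lb_1}\le\sqrt k\nm{\Lb}$ and $\fn{\Rb_1}\le\sqrt k\nm{\Rb}$, so
\[
0\le\sigma_1^2\nm{\Kb}\fn{\Lb}\fn{\Rb}-q\le\sigma_1^2\sqrt k\nm{\Kb}\,g(\Lb,\Rb)\le\sigma_1g(\Lb,\Rb).
\]
This proves eqn.~\eqref{eq:randf}.

\emph{Backward error.} Now condition on $\Omega_b$ and use eqn.~\eqref{eq:berr}. Let $x$ and $y$ be the two terms on the right of eqn.~\eqref{eq:randb}, and let $e$ be its left side. Lemma~\ref{lem:gauss} with $\Jb=\Pb=\Qb=\Ab$ gives $\Ex\nm{\Sm_1}\asymp x$. Next fix $\Gb_1$, apply Lemma~\ref{lem:gauss} to $\Gb_2$ with $\Jb=-\Nb$ and $\Mb=\Sm_1$, and average over $\Gb_1$ using Lemma~\ref{lem:moments}. This gives $\Ex\nm{\Sm_2}=O(y)$ and $y=O(e)$, with absolute constants. Hence $e=O(x+y)$. Also $\Ex\nm{\Sm_1}\le e+\Ex\nm{\Sm_2}=O(e)$, so $x+y=O(e)$.\qed

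\section{Future Work}\label{sec:future}
The two sides of eqn.~\eqref{eq:backward} separate as $\epsilon_2\mu\uparrow1$. For a fixed $\Eb_1$, Lemma~\ref{lem:ball} remains tight up to that point. We do not have an explicit estimate of the maximum over $\Eb_1$ that is uniformly tight there.

Our model, like that of~\cite{ma}, treats matrix products and sums as exact. Matching lower bounds that account for all rounding errors would complement the upper bounds of~\cite{hn2}. It would also be useful to have instance-optimal bounds for the long sequences of updates that occur in inverse maintenance~\cite{gpv}.

\appendix

\section{Proof of Proposition~\ref{prop:rho}}\label{app:rho}
Let $\Xb=\At^{-1}$ and $\Bh=\At+\Ub\Mb\Vb^T$, and let $\Eb_2$ be the error in $\Zb^{-1}$. Woodbury's identity gives $\Bt^{-1}=\Bh^{-1}-\Xb\Ub\Eb_2\Vb^T\Xb$. By eqn.~\eqref{eq:wood},
\begin{equation}\label{eq:rho}
\Bt-\Bh=(\Bh\Xb\Ub)\,\Eb_2(\Ib-\Nb\Eb_2)^{-1}(\Vb^T\Xb\Bh),\qquad \Nb=\Vb^T\Xb\Bh\Xb\Ub .
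\end{equation}
Since $\nm{\Bh}\le\rho+\delta\le2\rho$, the two outer factors have spectral norm at most $4\rho^3$, and $\nm{\Nb}\le8\rho^5$. So $\nm{\Nb\Eb_2}\le1/2$, the inverses exist, and $\|\Bt-\Bh\|\le32\rho^6\epsilon_2$. Adding $\|\Bh-\Bb\|\le\delta$ proves the bound.

For optimality, let $t>2$ and $\rho=2t$, and let $\Ob$ be the counterclockwise rotation of the plane by $\pi/4$. Take
\[
\At=\Ab=t^{-1}\Ob^T,\qquad \Ub=\diag(t,1),\qquad \Vb=\diag(1,t),\qquad \Mb=\Ib .
\]
Then $\Bb=t\Ib+t^{-1}\Ob^T$. All of $\Ab^{\pm1},\Bb^{\pm1},\Ib,\Ub,\Vb$ have Frobenius norm at most $\rho$, and $\rho>n+k=4$. Since $\Bb\Ab^{-1}=\Ab^{-1}\Bb=\Ib+t^2\Ob$, both outer factors in eqn.~\eqref{eq:rho} have spectral norm at least $t^3$. A rank-one $\Eb_2$ aligned with their top singular vectors gives an error of at least $(1-o(1))\rho^6\epsilon_2/64$ as $\epsilon_2\to0$, in either norm.

The $(2,1)$ entry of $\Nb=\Vb^T(t\Ob+t^3\Ob^2)\Ub$ is at least $t^5$. Hence a rank-one $\Eb_2$ of norm at most $t^{-5}=32\rho^{-5}$ makes $\Ib-\Nb\Eb_2$, and with it $\Bt^{-1}$, singular.\qed

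\section{Proofs of Lemmas~\ref{lem:ball}, \ref{lem:product} and~\ref{lem:scaling}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The case $\epsilon=0$ is trivial. Since $T_{\Jb}(\epsilon\Eb)=\epsilon T_{\epsilon\Jb}(\Eb)$, we may assume $\epsilon=1$.

If $\Sm=T_{\Jb}(\Eb)$ with $\nm{\Eb}\le1$, then $\Sm=\Eb(\Ib-\Jb\Sm)$, and therefore
\begin{equation}\label{eq:quad}
\Sm^T\Sm\preceq(\Ib-\Jb\Sm)^T(\Ib-\Jb\Sm).
\end{equation}
Conversely, let $\Sm$ satisfy eqn.~\eqref{eq:quad}. If $(\Ib-\Jb\Sm)\xb=\mathbf 0$, then $\Sm\xb=\mathbf 0$ and so $\xb=\mathbf 0$. Thus $\Eb=\Sm(\Ib-\Jb\Sm)^{-1}$ exists, has norm at most one, and satisfies $T_{\Jb}(\Eb)=\Sm$.

Put $\Db_1=(\Ib-\Jb^T\Jb)^{1/2}$ and $\Db_2=(\Ib-\Jb\Jb^T)^{1/2}$. Completing the square turns eqn.~\eqref{eq:quad} into
\[
(\Db_1\Sm+\Db_1^{-1}\Jb^T)^T(\Db_1\Sm+\Db_1^{-1}\Jb^T)\preceq\Ib+\Jb\Db_1^{-2}\Jb^T=\Db_2^{-2}.
\]
As $\Jb^T\Db_2=\Db_1\Jb^T$, this says that $\nm{\Db_1\Sm\Db_2+\Jb^T}\le1$. Hence
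\[
\{T_{\Jb}(\Eb):\nm{\Eb}\le1\}=\{\Db_1^{-1}(\Yb-\Jb^T)\Db_2^{-1}:\nm{\Yb}\le1\}.
\]
The first inequality of (a) follows from $\nm{\Yb-\Jb^T}\le1+\theta$. For (b), choose a rank-one $\Yb$ of norm one with $\nm{\Pb\Db_1^{-1}\Yb\Db_2^{-1}\Qb}=r$. By the triangle inequality, one of $\pm\Yb$ gives a value of at least $r$. The remaining inequalities in (a) and (b) follow from $\Ib\preceq\Db_i^{-2}\preceq(1-\theta^2)^{-1}\Ib$. For (c), take unit vectors with $\Jb\vb=\theta\ub$ and $\Jb^T\ub=\theta\vb$, and set $\Eb=-\vb\ub^T$. Then $T_{\Jb}(\Eb)=\Eb/(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Absorbing $\epsilon$ into $\Pb_i$, we may assume $\epsilon=1$. We may also assume that the right side is positive. If $\nm{\Mb_i}\ge\nm{\Pb_i}\nm{\Qb_i}$, let $\xb_i,\yb_i$ be a top singular pair of $\Mb_i$. Otherwise let $\xb_i$ be a top left singular vector of $\Pb_i$, and $\yb_i$ a top right singular vector of $\Qb_i$. With the trace inner product,
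\[
\phi_i(\Eb):=\xb_i^T(\Mb_i+\Pb_i\Eb\Qb_i)\yb_i=m_i+r_i\langle\Fb_i,\Eb\rangle,
\]
where $\fn{\Fb_i}=1$, $r_i\ge0$ and $\max\{|m_i|,r_i\}\ge\frac12(\nm{\Mb_i}+\nm{\Pb_i}\nm{\Qb_i})$. Rescale $\phi_i$ so that this maximum is $1$. It suffices to find $\Eb$ with $\fn{\Eb}\le1$ and $|\phi_1\phi_2|\ge1/2$.

If $|m_1m_2|\ge1/2$, take $\Eb=\mathbf 0$. If $|m_1|=1$ and $|m_2|<1/2$, then $r_2=1$. Both choices $\Eb=\pm\Fb_2$ give $|\phi_2|\ge1/2$, and one of them gives $|\phi_1|\ge1$. The case with the indices exchanged is the same.

In the remaining case $r_1=r_2=1$. Write $\Fb_2=\Fb_1\cos\omega+\Fb\sin\omega$, where $\Fb\perp\Fb_1$ has unit Frobenius norm (take $\Fb=\mathbf 0$ if $\Fb_2=\pm\Fb_1$). At $\Eb=\Fb_1\cos\tau+\Fb\sin\tau$,
\[
\phi_1\phi_2=(m_1+\cos\tau)(m_2+\cos(\tau-\omega)).
\]
The average of $(-1)^j\phi_1\phi_2$ over the four points $\tau=\omega/2+j\pi/2$ is $1/2$. So one of these points works.
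\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Absorb $\sqrt{\epsilon_i}$ into $\Pb_i$ and $\Qb_i$, so that $\epsilon_i=1$. The maximum is at most $\Lambda$ because
\[
\Pb_1\Eb_1\Qb_1+\Pb_2\Eb_2\Qb_2=\begin{pmatrix}\Pb_1&t^{1/2}\Pb_2\end{pmatrix}\diag(\Eb_1,\Eb_2)\begin{pmatrix}\Qb_1\\ t^{-1/2}\Qb_2\end{pmatrix}.
\]
The function of $t$ in the lemma tends to infinity at $0$ and at $\infty$, so it has a minimizer. After rescaling $\Pb_2$ and $\Qb_2$ reciprocally, the minimizer is $t=1$.

Let $a$ and $b$ be the largest eigenvalues of $\Pb_1\Pb_1^T+\Pb_2\Pb_2^T$ and $\Qb_1^T\Qb_1+\Qb_2^T\Qb_2$. As $\xb$ and $\yb$ range over the unit vectors of the corresponding eigenspaces, $\nm{\Pb_2^T\xb}^2/a$ and $\nm{\Qb_2\yb}^2/b$ fill intervals $[u_-,u_+]$ and $[v_-,v_+]$. By first-order perturbation theory for symmetric matrices, the logarithm of the squared function has right derivative $u_+-v_-$ and left derivative $u_--v_+$ at $t=1$. Minimality gives $u_+\ge v_-$ and $u_-\le v_+$, so the intervals share a point $u$. For the corresponding $\xb$ and $\yb$,
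\[
\nm{\Pb_1^T\xb}\nm{\Qb_1\yb}+\nm{\Pb_2^T\xb}\nm{\Qb_2\yb}=(1-u)\sqrt{ab}+u\sqrt{ab}=\Lambda .
\]
Suitable contractions $\Eb_1,\Eb_2$ of rank at most one make $\xb^T(\Pb_1\Eb_1\Qb_1+\Pb_2\Eb_2\Qb_2)\yb$ equal to the left side.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:moments}}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $g=g(\Pb,\Qb)$, $\epsilon=5\sigma\sqrt m$ and $\theta=\epsilon\nm{\Jb}\le1/50$. By (G1) and (G2), $\Pr(\Omega^c)\le e^{-9m/2}$. Let $\Pi$ be the nearest-point projection, in the Frobenius norm, onto the convex set $\{\nm{\Eb}\le\epsilon\}$. It is $1$-Lipschitz. Define
\[
h(\Gb)=T_{\Jb}(\Pi(\sigma\Gb))-\Pi(\sigma\Gb),
\]
so that $T_{\Jb}(\sigma\Gb)=\sigma\Gb+h(\Gb)$ on $\Omega$. By eqn.~\eqref{eq:diff}, $h$ is Lipschitz in the Frobenius norm with constant $\sigma((1-\theta)^{-2}-1)\le\sigma/20$. Wherever it exists, $Dh$ is therefore $\sigma/20$ times a contraction of $\R^{m^2}$. A contraction is a convex combination of orthogonal maps, and these preserve the law of $\Gb'$. So (G3) and (G1) give
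\begin{equation}\label{eq:centered}
\Ex\nm{\Pb(h(\Gb)-\Ex h)\Qb}\le\frac\pi2\cdot\frac{\sigma g}{20}\le\frac{\sigma g}{10}.
\end{equation}

\emph{Lower bound.} The event $\Omega$ is symmetric, and on it
\[
T_{\Jb}(\sigma\Gb)-T_{\Jb}(-\sigma\Gb)=2\sigma\Gb+(h(\Gb)-\Ex h)-(h(-\Gb)-\Ex h).
\]
By the triangle inequality and eqn.~\eqref{eq:centered}, the expectation in question is at least $\sigma\Ex[\nm{\Pb\Gb\Qb}1_\Omega]-\sigma g/10$. By (G1), (G2) and the Cauchy-Schwarz inequality, this is at least
\[
\sigma g\Big(\frac13-\sqrt{5/4}\,e^{-9/4}-\frac1{10}\Big)\ge\frac{\sigma g}{10}.
\]

\emph{Upper bound.} We first show that $\nm{\Ex h}\le2\sigma$. Fix unit vectors $\xb,\yb$ and write $\sigma\Gb=\Eb'+\xb\zb^T$, where $\zb=\sigma\Gb^T\xb$ is independent of $\Eb'=\sigma(\Ib-\xb\xb^T)\Gb$. On $\Omega$ both $\Eb'$ and $\zb$ have norm at most $\epsilon$, and the rank-one update formula gives
\[
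\xb^TT_{\Jb}(\sigma\Gb)\yb=\frac{\zb^T(\Ib+\Jb\Eb')^{-1}\yb}{1+\zb^T(\Ib+\Jb\Eb')^{-1}\Jb\xb}.
\]
The denominator is at least $(1-2\theta)/(1-\theta)$ on $\Omega$. Given any $\Eb'$ of norm at most $\epsilon$, the numerator is a centered Gaussian with standard deviation at most $\sigma/(1-\theta)$. Hence $\nm{\Ex[T_{\Jb}(\sigma\Gb)1_\Omega]}\le\sigma/(1-2\theta)$. Also $\Ex[\Gb1_\Omega]=\mathbf 0$, and $\nm{h}\le\epsilon\theta/(1-\theta)$ everywhere. Therefore
\[
\nm{\Ex h}\le\frac{\sigma}{1-2\theta}+\frac{5\sigma\sqrt m}{49}e^{-9m/2}\le2\sigma .
\]
Since $2\nm{\Pb}\nm{\Qb}\le g$, fact (G1) and eqn.~\eqref{eq:centered} bound the expectation by $\sigma g+\sigma g/10+\sigma g\le3\sigma g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\xi=\|\Mb+\Pb\Gb\Qb\|$. Put $s=g(\Pb,\Qb)$ for the spectral norm and $s=\fn{\Pb}\fn{\Qb}$ for the Frobenius norm. By (G1) and (G2), $(\Ex\xi^2)^{1/2}\le\|\Mb\|+2s$. We claim that
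\begin{equation}\label{eq:small}
\Pr\big(\xi\ge c_0(\|\Mb\|+s)\big)\ge0.9
\end{equation}
for an absolute constant $c_0>0$. If $\|\Mb\|\ge20s$, Markov's inequality gives $\xi\ge\|\Mb\|/2$ with probability at least $0.9$.

Otherwise, by (G4), it suffices to show that $\|\Pb\Gb\Qb\|\ge s/40$ with probability at least $0.9$. We have $\|\Pb\Gb\Qb\|\ge\nm{\wb}$ for a centered Gaussian vector $\wb$ with $\Ex\nm{\wb}^2\ge s^2/4$. For the Frobenius norm, $\wb$ is the vector of all entries. For the spectral norm, test on a top singular vector of $\Qb$ or of $\Pb$. Let $p_j$ be the eigenvalues of the covariance of $\wb$, normalized to sum to one. Markov's inequality for $\exp(-\nm{\wb}^2/(2t^2\Ex\nm{\wb}^2))$ gives
\[
\Pr\big(\nm{\wb}^2\le t^2\Ex\nm{\wb}^2\big)\le e^{1/2}\prod_j(1+p_j/t^2)^{-1/2}\le e^{1/2}t .
\]
Taking $t=1/20$ proves eqn.~\eqref{eq:small}.

The estimates for $\Ex\xi$ follow. The upper bound for $\Ex[\xi_1\xi_21_\Omega]$ is the Cauchy-Schwarz inequality. For the lower bound, $\Omega$ and the two events of eqn.~\eqref{eq:small} hold together with probability at least $0.7$.
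\end{proof}

\end{document}
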